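# Limit Equations for the Fixed-Order Online Gradient Method with Penalty on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a constant learning rate and a fixed order of samples, the online gradient method with penalty can converge to a cycle rather than to a stationary point. We study the size of the weights and the generalization error on this cycle. The loss is smooth, the inputs are standard Gaussian, the number of hidden units is fixed, and the number of samples is proportional to the dimension. Under a stability hypothesis, we prove that every high-dimensional limit point solves an explicit system of equations, in which the reuse of samples enters through a single matrix. In two cases we verify the hypothesis and show that the system is closed and determines the limit. The first is a convex loss without a hidden layer, for every sample ratio, every positive penalty and every learning rate below the single-sample stability threshold. The second is a three-layer BP network whose population gradient flow converges to a nondegenerate minimum, with the sample ratio above a constant and the scaled learning rate below a constant.

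**Key words:** online gradient method, penalty, limit cycle, generalization error

**MR subject classification:** 68T05, 92B20, 60B20

## 1 Introduction

The online gradient method corrects the weights after each training sample, and a squared penalty makes each correction shrink them as well. Shao, Wu and Liu [1] studied this method for three-layer BP networks with a fixed order of samples. Assuming bounded output weights and suitably decreasing learning rates, they showed that the hidden weights stay bounded and that the gradient of the error tends to zero (see also [2]). Their aim was to explain why the penalty controls the weights and helps generalization in online training.

When the learning rate tends to zero, the limit is a stationary point of the function that batch training minimizes. At a constant rate this is no longer so: even a linear network approaches a cycle of period one epoch (see [3]). We ask how large the weights on this cycle are, and how well they generalize.

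We work with $J\approx\alpha p$ Gaussian samples in dimension $p\to\infty$ and learning rate $\eta/p$. Overfitting and the fluctuations of online training are then both of order one. Two extremes are well understood. Convex batch training is described by finitely many equations (see [4]–[6]), and so is online training that never reuses a sample (see [7] and [8]).

Between the extremes, explicit results concern linear networks with square loss. Sampling with replacement is treated in [9] and [10], and De Sa et al. [11] analyze shuffling schemes, including a fixed order, on isotropic Gaussian data. For other losses, dynamical theories describe training through functional equations or stochastic processes with memory (see [12]–[15]). We know of no earlier finite-dimensional description of the long-time limit of single-sample training on reused data, with a nonquadratic loss and fixed $\eta>0$.

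A fixed order makes this problem solvable. On a cycle, each sample produces the same correction in every epoch. Its earlier visits therefore shift its own hidden activations by a fixed matrix $\chi$ times its gradient. For smooth losses, and provided that training is stable, we show that

$$\chi=\eta\,\big(e^{\alpha\eta H}-I\big)^{-1}, \tag{1.1}$$

where $H$ is an explicit effective curvature. We then prove stability, and obtain the exact limits of the weight norm and the generalization error, in two cases:

- convex losses of curvature at most $L$, whenever $\eta L<2$;
- BP networks trained toward a nondegenerate minimum of the penalized population error, for all sufficiently large $\alpha$ and sufficiently small $\eta$.

The proof uses the leave-one-out, or cavity, method, which El Karoui [4] made rigorous for batch estimators. Since the cycle is not given by a minimization problem, we replace the inverse Hessian by the response of a periodic linear system. For least squares, the exponential in (1.1) corresponds to the $S$-transform of a free multiplicative Poisson law (see [16]). For other losses, the factors in the Jacobian of an epoch depend on the whole training set, and controlling this dependence is the main task.

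Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or a set of weights, and the spectral norm of an operator. Constants $C,c>0$ do not depend on $p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-N})$ for every $N$.

Section 2 describes the algorithm, and Section 3 states the theorems. Section 4 solves the equations for least squares. Lemmas and proofs are in the Appendix.

## 2 Online Gradient Method with Penalty

Write the weights as $W=(V,w_0)$, with $V\in\mathbf R^{q\times p}$ and $w_0\in\mathbf R^r$. The loss of a sample $(\xi,O)$ is $\ell(x,O)$, where $x=(z,w_0)$ and $z=V\xi$. For the BP network of [1], $r=q$ and

$$\ell(x,O)=\tfrac12\big(O-g(w_0\cdot G(z))\big)^2,\qquad G(z)=(g(z_1),\dots,g(z_q)). \tag{2.1}$$

The case $r=0$ includes least squares, logistic regression and softmax regression.

Given samples $\{\xi^j,O^j\}_{j=1}^J$, define linear maps $\Phi_jW=(V\xi^j,w_0)$. The error function with penalty is

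$$E(W)=\frac1J\sum_{j=1}^J\ell(\Phi_jW,O^j)+\frac\lambda2\|W\|^2 .$$

With sample indices read modulo $J$, the algorithm is

$$W^t=\gamma W^{t-1}-\frac\eta p\,\Phi_t^T\nabla\ell(\Phi_tW^{t-1},O^t),\qquad \gamma=1-\frac{\eta\lambda}p,\qquad t\ge1. \tag{2.2}$$

This is the rule of [1] with the constant learning rate $\eta/p$ and the penalty parameter $J\lambda/2$. For a fresh sample $(\xi,O)$, the generalization error and its penalized version are

$$E_g(W)=\mathbb E\,\ell((V\xi,w_0),O),\qquad \bar E(W)=E_g(W)+\frac\lambda2\|W\|^2 .$$

We call (2.2) *run $0$*. For $1\le j\le J$, *run $j$* is obtained by replacing the gradient of sample $j$ by zero at every visit, while keeping the factor $\gamma$.

## 3 Main Theorems

We use three assumptions.

**(A1)** The loss and its $x$-derivatives up to order four are continuous in $(x,O)$, and $\ell(0,O)$ is integrable. Either the derivatives of orders one to four are uniformly bounded, or $q=1$, $r=0$ and $\ell=\frac12(z-O)^2$.

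**(A2)** The samples are independent copies of $(\xi,O)$, with $\xi\sim N(0,I_p)$ and $O$ real and sub-Gaussian. The law of $O$ given $\xi$ depends only on $\tau=(\xi_1,\dots,\xi_k)$, and not on $p$. As $p\to\infty$, we have $J/p\to\alpha\in(0,\infty)$, while $q,r,k$ and $\eta,\lambda>0$ are fixed. The initial weights are deterministic and bounded in norm.

**(A3)** There is a constant $K$ such that w.o.p. each of the runs $0,\dots,J$ satisfies

$$\|W^{t+J}-W^t\|\le Ke^{-t/(KJ)},\qquad \Big\|\frac{\partial W^t}{\partial W^s}\Big\|\le Ke^{-(t-s)/(KJ)},\qquad 0\le s\le t. \tag{3.1}$$

Moreover, w.o.p. the run from $W^0$ in the order $2,\dots,J,1$ converges to the same cycle as run $0$, shifted by one step.

**Remark 3.1** Consider (2.1) with bounded targets and $g$ logistic or $\tanh$. Then $\|\nabla_{w_0}\ell\|\le C$, so (2.2) keeps $\|w_0^t\|\le\max\{\|w_0^0\|,C/\lambda\}$. A smooth cutoff of $\ell$ for larger $w_0$ gives (A1) without changing any run.

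The unknowns of the limit system are $m\in\mathbf R^{q\times k}$, a $q\times q$ covariance matrix $\Sigma$, a vector $w\in\mathbf R^r$, and $\chi\in\mathbf R^{q\times q}$. Let $\zeta\sim N(0,\Sigma)$ be independent of $(\tau,O)$, and put

$$\omega=m\tau+\zeta,\qquad Q=mm^T+\Sigma .$$

We call $(m,\Sigma,w,\chi)$ a *solution* if there is a random vector $z$, jointly distributed with $(\tau,O,\zeta)$, such that

$$z=\omega-\chi f, \tag{3.2}$$

$$\lambda m=-\mathbb E[f\tau^T],\qquad \lambda w=-\mathbb E[\nabla_{w_0}\ell], \tag{3.3}$$

$$2\lambda Q=-\mathbb E[fz^T+zf^T]+\eta\,\mathbb E[ff^T], \tag{3.4}$$

$$\chi=\eta\big(e^{\alpha\eta H}-I\big)^{-1},\qquad H=\lambda I+\mathbb E\big[F(I+\chi F)^{-1}\big]. \tag{3.5}$$

Here $f=\nabla_z\ell$ and $F=\nabla_z^2\ell$, and all derivatives are evaluated at $((z,w),O)$. In Theorems 3.2 and 3.3, equation (3.2) determines $z$ as a function of $(\omega,O)$. The system is then closed and finite-dimensional.

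**Theorem 3.1 (Limit equations)** *Assume* (A1)–(A3), *and let $W^\infty=\lim_{n\to\infty}W^{nJ}$, which exists w.o.p. For every sequence of dimensions tending to infinity, there are a subsequence and a solution of* (3.2)–(3.5) *such that, in probability,*

$$(\text{first }k\text{ columns of }V^\infty)\to m,\qquad V^\infty(V^\infty)^T\to Q,\qquad w_0^\infty\to w. \tag{3.6}$$

*Along this subsequence,*

$$\|W^\infty\|^2\to\operatorname{tr}Q+\|w\|^2,\qquad E_g(W^\infty)\to\mathbb E\,\ell((\omega,w),O). \tag{3.7}$$

**Theorem 3.2 (Convex losses)** *Assume* (A1) *and* (A2), *with $r=0$, $0\preceq\nabla^2\ell\preceq LI$ and $\eta L<2$. Then* (A3) *holds for all $\alpha,\lambda>0$. Solutions with $\chi+\chi^T+\eta I\succeq0$ exist, and they all have the same $m$ and $\Sigma$. With these values,* (3.6) *and* (3.7) *hold as $p\to\infty$.*

**Theorem 3.3 (BP networks)** *Assume* (A2) *and the bounded-derivative case of* (A1). *Let $V^0$ vanish outside its first $k$ columns, and let $W^0$ otherwise be independent of $p$. Suppose that, for $p=k+1$, the gradient flow of $\bar E$ from $W^0$ converges to a point $W^\circ=((m^\circ,0),w^\circ)$ with positive definite Hessian. Then there are $\alpha_0,\eta_0,\varepsilon_0>0$ such that the following hold for all $\alpha\ge\alpha_0$ and $0<\eta\le\eta_0$.*

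(i) *Assumption* (A3) *holds.*

(ii) *Exactly one solution lies within distance $\varepsilon_0$ of $(m^\circ,0,w^\circ,0)$. With this solution,* (3.6) *and* (3.7) *hold as $p\to\infty$.*

(iii) *Let $H^\circ=\lambda I+\mathbb EF$ and $S^\circ=\mathbb E[ff^T]$, both evaluated at $x=(m^\circ\tau,w^\circ)$. Then the limit in probability satisfies*

$$\lim_{p\to\infty}\bar E(W^\infty)-\bar E(W^\circ)=\frac\eta4\operatorname{tr}\Big[S^\circ\coth\frac{\alpha\eta H^\circ}2\Big]+O\big((\eta+\alpha^{-1})^2\big), \tag{3.8}$$

*where the implied constant does not depend on $\alpha$ or $\eta$.*

**Remark 3.2** The sample ratio enters only through (3.5). Formally, $\alpha\to\infty$ gives $\chi=0$ and the stationary equations of one-pass learning [7]. The limit $\eta\to0$ gives $\chi=(\alpha H)^{-1}$ and the batch equations.

The leading term of (3.8) likewise joins two classical expressions. For small $\alpha\eta$ it is close to the estimation error $\operatorname{tr}[S^\circ(H^\circ)^{-1}]/(2\alpha)$ (compare [17]). For large $\alpha\eta$ it is close to the one-pass error $\eta\operatorname{tr}S^\circ/4$. If $S^\circ\ne0$, it is strictly smaller than their sum, since $\coth x<1+1/x$. A related continuous-time model, with periodically repeated Brownian noise, appears in [18].

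**Remark 3.3** The support condition on $V^0$ can be arranged by rotating the inputs and increasing $k$ by $q$. For (2.1), the hypothesis of Theorem 3.3 holds, for example, when $\mathbb E[O\mid\xi]$ is computed by a network of the same architecture with nonsingular Gauss–Newton matrix, $\lambda$ is small and $W^0$ is near that network. This follows from the implicit function theorem. For nonconvex losses outside the range of Theorem 3.3, we do not prove (A3), and Theorem 3.1 remains conditional.

## 4 An Explicit Example

Take $\ell=\frac12(z-O)^2$, $k=1$ and $0<\eta<2$. Let $O$ be $b\tau$ plus independent centered noise of variance $\sigma^2$. Theorem 3.2 applies, and

$$f=\frac{\omega-O}{1+\chi},\qquad H=\lambda+\frac1{1+\chi},\qquad \chi=\frac{\eta}{e^\theta-1},\qquad\theta=\alpha\eta H>0 .$$

Thus $\theta$ solves

$$\frac{\alpha\eta\lambda}{\theta}+\frac{\alpha\eta}{\theta+\eta\theta/(e^\theta-1)}=1 .$$

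The root is unique, because the derivative of $\theta/(e^\theta-1)$ is at least $-1/2$. Put

$$\Lambda=\lambda(1+\chi),\qquad \nu=\frac{\eta+2\chi}{(1+\chi)(1+\Lambda)}<2 .$$

Equations (3.3) and (3.4) give $m=b/(1+\Lambda)$ and $\Sigma=\nu E_g$, where $2E_g=\sigma^2+(b-m)^2+\Sigma$. The limiting generalization error and weight norm are therefore

$$E_g=\frac1{2-\nu}\Big(\sigma^2+\frac{b^2\Lambda^2}{(1+\Lambda)^2}\Big),\qquad \|W^\infty\|^2=\frac{b^2}{(1+\Lambda)^2}+\nu E_g . \tag{4.1}$$

In the batch equations, where $\chi=1/(\alpha H)$, the same value of $\Lambda$ corresponds to the penalty $\Lambda-\Lambda/(\alpha(1+\Lambda))$. This equals

$$\lambda_{\rm eff}=\lambda\Big[1-\eta\Big(\frac1\theta-\frac1{e^\theta-1}\Big)\Big]\in\big((1-\eta/2)\lambda,\ \lambda\big). \tag{4.2}$$

So fixed-order online training shrinks the signal as batch training would with a strictly smaller penalty.

## 5 Appendix

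Put $\Psi_j=\Phi_j/\sqrt p$. Along a run, write

$$x^t=\Phi_tW^{t-1},\qquad u^t=-\eta\nabla\ell(x^t,O^t),\qquad D_t=\eta\nabla^2\ell(x^t,O^t),$$

with $u^t=0$ and $D_t=0$ at skipped steps. Then

$$\sqrt p\,W^t=\gamma\sqrt p\,W^{t-1}+\Psi_t^Tu^t. \tag{5.1}$$

The linearized recursion with sources $e=(e_t)$ is

$$\Delta^t=P_t\Delta^{t-1}+\Psi_t^Te_t,\qquad P_t=\gamma I-\Psi_t^TD_t\Psi_t. \tag{5.2}$$

The Jacobian in (3.1) is $\Pi(t,s)=P_t\cdots P_{s+1}$.

For an operator $B$ on the weight space, define the $q\times q$ matrix

$$\langle B\rangle_{ab}=\frac1p\sum_{i=1}^pB_{(a,i),(b,i)},$$

where $(a,i)$ indexes the entries of $V$. Let $\|B\|_1$ be the nuclear norm and $[\,\cdot\,]_q$ the upper left $q\times q$ block. Directly from the definition,

$$\|\langle B\rangle\|\le C\min\{\|B\|,\|B\|_1/p\},\qquad \langle\Psi_j^TD\Psi_jB\rangle=p^{-1}[D\Psi_jB\Psi_j^T]_q. \tag{5.3}$$

We write $X=\tilde O(a)$ if $\|X\|\le a(\log p)^C$ w.o.p., uniformly in the indices. Before taking the expectation of a quantity, we replace it by zero where it is undefined or exceeds $p$ in norm. Relations that hold w.o.p. then hold in expectation up to $O(p^{-N})$ for every $N$.

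We use three standard facts.

**(F1)** An $N\times n$ standard Gaussian matrix $A$ satisfies $\|A^TA/N-I\|\le C(\epsilon+\epsilon^2)$ with probability at least $1-2e^{-s^2}$, where $\epsilon=(\sqrt n+s)/\sqrt N$ and $C$ is absolute ([19], Theorem 4.6.1).

**(F2)** If a weight vector $Y$ and an operator $B$ are independent of $\xi^j$, then

$$\Psi_jY=\tilde O(\|Y\|p^{-1/2}),\qquad \Psi_jB\Psi_j^T=\operatorname{diag}(\langle B\rangle,0)+\tilde O(\|B\|p^{-1/2}).$$

This follows from Gaussian tails and the Hanson–Wright inequality ([19], Theorem 6.2.1).

**(F3)** If $X$ is a function of the samples and $X_j$ does not depend on sample $j$, then $\operatorname{Var}X\le\sum_j\mathbb E(X-X_j)^2$. This is the Efron–Stein inequality ([20], Theorem 3.1).

**Lemma 5.1** *Assume* (A1) *and* (A2). *W.o.p. the following hold for every window of $n\le J$ consecutive steps.*

(a) *With an absolute constant $C_0$, the block matrix $T=(\mathbf 1_{t>s}\Psi_t\Psi_s^T)$ of the window satisfies*

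$$\|T\|\le C_0\big(\sqrt{n/p}+n/p\big)+o(1),$$

*and $\|\sum_t\Psi_t^T\Psi_t\|\le C_0(1+n/p)$.*

(b) *For arbitrary matrices with $\|D_t\|\le\eta\sup\|\nabla^2\ell\|$, a solution of* (5.2) *on the window with initial value $\Delta$ satisfies*

$$\max_t\|\Delta^t\|+\Big(\sum_t\|\Psi_t\Delta^{t-1}\|^2\Big)^{1/2}\le C(\|\Delta\|+\|e\|).$$

(c) *All runs are bounded by a constant in the first epoch. Under* (A3), *they are bounded at all times.*

*Proof.* We have $\Psi_t\Psi_s^T=p^{-1}\operatorname{diag}((\xi^t\cdot\xi^s)I_q,I_r)$. By (F1) and a union bound, the Gram matrix $(\Psi_t\Psi_s^T)$ of every window differs from a diagonal projection by at most

$$C\big(\sqrt{n/p}+n/p+p^{-1/2}\log p\big).$$

This gives the second bound in (a). It also bounds the block coupling the two halves of the window. The norm of $T$ is at most the norm of that block plus the larger of the norms of $T$ for the two halves. Summing over the $O(\log p)$ levels of bisection proves (a).

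For (b), number the window from $1$ and put $y_t=\Psi_t\Delta^{t-1}$. Then

$$\Delta^t=\gamma^t\Delta+\sum_{s\le t}\gamma^{t-s}\Psi_s^T(e_s-D_sy_s),\qquad y=(\gamma^{t-1}\Psi_t\Delta)_t+T^\gamma(e-Dy). \tag{5.4}$$

Here $D=\operatorname{diag}(D_t)$ and $T^\gamma_{ts}=\gamma^{t-1-s}T_{ts}$, so $\|T^\gamma\|\le\gamma^{-n}\|T\|$. If $n\le cp$ with $c$ small, then $\|T^\gamma D\|\le1/2$, and (b) follows from (5.4) and (a). Every window is a union of boundedly many such windows.

For (c), the mean value formula gives $u^t=-\eta\nabla\ell(0,O^t)-\bar D_tx^t$ at unskipped steps, with $\bar D_t$ bounded. Apply (b) to (5.1), using that $\sum_{t\le J}\|\nabla\ell(0,O^t)\|^2\le Cp$ w.o.p. The last assertion follows by summing the first bound in (3.1). ∎

In Lemmas 5.2–5.4 we assume (A1)–(A3) and work w.o.p. Unless stated otherwise, $W^t,x^t,u^t,D_t$ now refer to the limit cycle of run $0$, and are $J$-periodic in $t\in\mathbf Z$. A tilde refers to the limit cycle of run $j$, which is independent of sample $j$.

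Given periodic matrices $D_t$, the *response* $R(t,s)$ is the $J$-periodic solution of

$$R(t,s)=P_tR(t-1,s)+\mathbf 1_{t\equiv s}I, \tag{5.5}$$

whenever it exists and is unique. With $1\le i,l\le J$, define the block row, column and matrix

$$U_t=\big(R(t,i)\Psi_i^T\big)_i,\qquad Z_s=\big(\Psi_iR(i-1,s)\big)_i,\qquad \Gamma_{il}=\Psi_iR(i-1,l)\Psi_l^T .$$

For periodic sources, the periodic solution of (5.2) satisfies $\Delta^t=U_te$ and $(\Psi_i\Delta^{i-1})_i=\Gamma e$.

**Lemma 5.2** *On the cycle of each run, the response exists, and $R,U_t,Z_s,\Gamma$ have bounded norms. If $D$ is changed by a block diagonal matrix $\Theta$ with $\|\Gamma\Theta\|<1$, the new response is*

$$R(t,s)-U_t\Theta(I+\Gamma\Theta)^{-1}Z_s. \tag{5.6}$$

*If replacing $D_j$ by zero gives a system with response $\hat R$, then*

$$R(t,s)=\hat R(t,s)-\hat R(t,j)\Psi_j^TD_j\Psi_jR(j-1,s),\qquad (I+\hat\Gamma_{jj}D_j)^{-1}=I-\Gamma_{jj}D_j. \tag{5.7}$$

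*Proof.* The Jacobian bound in (3.1) passes to the cycle by continuity. Hence $R(t,s)=\sum_{s'\equiv s,\,s'\le t}\Pi(t,s')$ and $(I-\Pi(J,0))^{-1}$ are bounded.

By Lemma 5.1(b), a periodic solution of (5.2) has $\|(I-\Pi(J,0))\Delta^0\|\le C\|e\|$. A second use of that lemma bounds $U_t$ and $\Gamma$. Applying it without sources from time $s$ bounds $Z_s$.

For (5.6) and the first identity in (5.7), treat the change in $D$ as a source. That identity, with $t=j-1$ and $s=j$, gives $(I+\hat\Gamma_{jj}D_j)\Gamma_{jj}=\hat\Gamma_{jj}$. The second identity follows. ∎

**Lemma 5.3** *We have $\tilde\Gamma_{ij}=\tilde O(p^{-1/2})$ for $i\ne j$, and*

$$\|u^j\|\le C(1+|O^j|+\|\tilde x^j\|)=\tilde O(1), \tag{5.8}$$

$$\sqrt p\,(W^t-\tilde W^t)=\tilde R(t,j)\Psi_j^Tu^j+\tilde O(p^{-1/2}), \tag{5.9}$$

$$x^i-\tilde x^i=\tilde\Gamma_{ij}u^j+v_i,\qquad\sum_{i=1}^J\|v_i\|^2=\tilde O(p^{-1}). \tag{5.10}$$

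*Proof.* The bounds on $\tilde\Gamma_{ij}$ and on $\tilde x^j=\Phi_j\tilde W^{j-1}$ follow from (F2). By (5.1), the difference $\Delta^t=\sqrt p(W^t-\tilde W^t)$ solves (5.2) with the matrices $\tilde D_t$ and with sources

$$e_t=u^t\quad(t\equiv j),\qquad\|e_t\|\le C\|x^t-\tilde x^t\|^2\quad(t\not\equiv j). \tag{5.11}$$

By Lemma 5.2, it suffices to prove (5.8) and $\sum_{i\ne j}\|e_i\|^2=\tilde O(p^{-1})$.

For the square loss, $e_i=0$ for $i\neq j$, and $\hat R=\tilde R$. Thus $(1+\eta\tilde\Gamma_{jj})u^j=\eta(O^j-\tilde x^j)$, and (5.8) follows from (5.7).

For a bounded gradient, (5.8) is immediate. To bound the sources, we follow the two runs themselves up to time $N=J\lceil\log^2p\rceil$. Their difference also satisfies (5.2) and (5.11), and it starts at zero. The sources at times $s\equiv j$ contribute

$$\Delta_1^t=\sum_{1\le s\le t,\ s\equiv j}\tilde\Pi(t,s)\Psi_j^Tu^s .$$

For $t\not\equiv j$, the operator $\Psi_t\tilde\Pi(t-1,s)$ is bounded and independent of sample $j$. Applying (F2) to its rows gives $\Psi_t\Delta_1^{t-1}=\tilde O(p^{-1/2})$.

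Put $a_t^2=\sum_{s\le t}\|\Psi_s(\Delta^{s-1}-\Delta_1^{s-1})\|^2$. Lemma 5.1(b) within each epoch, together with (3.1) across epochs, gives

$$a_t\le(\log p)^C\Big(\sum_{s<t,\ s\not\equiv j}\|e_s\|^2\Big)^{1/2}\le M\big(p^{-1/2}+a_{t-1}^2\big),\qquad t\le N,$$

where $M$ is a fixed power of $\log p$. Since $a_0=0$, induction yields $a_t\le2Mp^{-1/2}$ for large $p$. Hence $x^t-\tilde x^t=\tilde O(p^{-1/2})$ for $t\le N$ and $t\not\equiv j$.

By (3.1), in the last of these epochs both runs are closer to their cycles than any negative power of $p$. The estimate therefore holds on the cycles. So $e_i=\tilde O(p^{-1})$ for $i\ne j$, as required. ∎

Let $m^t$ consist of the first $k$ columns of $V^t$. Put $Q^t=V^t(V^t)^T$ and $\rho(t,s)=\langle R(t,s)\rangle$.

**Lemma 5.4** *The response $\hat R$ in* (5.7) *exists, and $\hat R-\tilde R=\tilde O(p^{-1/2})$. Each of $m^t$, $Q^t$, $w_0^t$ and $\rho(t,s)$ differs from its counterpart in run $j$ by $\tilde O(p^{-1})$. Their entries have variance at most $(\log p)^C/p$.*

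*Proof.* By (5.9), $\|W^t-\tilde W^t\|^2=\tilde O(p^{-1})$. If $Y$ is bounded and independent of sample $j$, then (5.9) and (F2) give

$$Y\cdot(W^t-\tilde W^t)=p^{-1/2}\big(\Psi_j\tilde R(t,j)^TY\big)\cdot u^j+\tilde O(p^{-1})=\tilde O(p^{-1}).$$

This proves the comparison for $m^t$, $Q^t$ and $w_0^t$.

Set $\Theta_i=D_i-\tilde D_i$ for $i\ne j$, and $\Theta_j=0$. By (5.10), $\Theta$ has spectral norm $\tilde O(p^{-1/2})$ and Frobenius norm $\tilde O(1)$. So (5.6) applies and gives

$$\hat R(t,s)-\tilde R(t,s)=-\tilde U_t\Theta\tilde Z_s+\tilde U_t\Theta(I+\tilde\Gamma\Theta)^{-1}\tilde\Gamma\Theta\tilde Z_s=\tilde O(p^{-1/2}).$$

The second term contains two factors $\Theta$, so its nuclear norm is $\tilde O(1)$. By (5.7), $R-\hat R$ has bounded norm and rank at most $q+r$. In view of (5.3), it remains to show that $p\langle\tilde U_t\Theta\tilde Z_s\rangle=\tilde O(1)$.

Each entry of this matrix has the form $\sum_{i\ne j}\varphi_i(\Theta_i)$. The $\varphi_i$ are uniformly bounded linear functionals, independent of sample $j$. Taylor's formula and (5.10) give

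$$\Theta_i=\eta\nabla^3\ell(\tilde x^i,O^i)[\tilde\Gamma_{ij}u^j]+O\big(\|v_i\|+\|x^i-\tilde x^i\|^2\big).$$

The remainders sum to $\tilde O(1)$. The main terms contribute

$$\sum_{i\ne j}c_i\cdot\tilde\Gamma_{ij}u^j=\big(\Psi_j\tilde Z_j^T\mathbf c\big)\cdot u^j,$$

where the vectors $c_i$ are bounded and independent of sample $j$, and $\mathbf c=(c_i)$ with $c_j=0$. The vector $\tilde Z_j^T\mathbf c$ has norm $O(\sqrt p)$ and is independent of sample $j$. By (F2), the contribution is $\tilde O(1)$.

The variance bounds now follow from (F3). ∎

The next lemma concerns only the limit system.

**Lemma 5.5** *Take two solutions, possibly equal, for which $z\mapsto z+\chi f$ is a diffeomorphism whose inverse is Lipschitz uniformly in $O$. Realize them with the same $(\tau,O)$, and with $(\zeta_1,\zeta_2)$ jointly Gaussian and independent of $(\tau,O)$. Put $\Sigma_{ij}=\mathbb E[\zeta_i\zeta_j^T]$ and $S_{ij}=\mathbb E[f_if_j^T]$. Then the following two identities are equivalent:*

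$$2\lambda\,\mathbb E[\omega_i\omega_j^T]=-\mathbb E[f_iz_j^T+z_if_j^T]+\eta S_{ij}, \tag{5.12}$$

$$H_i\Sigma_{ij}+\Sigma_{ij}H_j^T=\eta S_{ij}+\chi_iS_{ij}+S_{ij}\chi_j^T. \tag{5.13}$$

*In particular, both hold for $i=j$.*

*Proof.* Differentiating (3.2) gives $\partial f/\partial\omega=F(I+\chi F)^{-1}$. Gaussian integration by parts in $\zeta$, together with (3.3) and (3.5), yields

$$\mathbb E[f_iz_j^T]=-\lambda m_im_j^T+(H_i-\lambda I)\Sigma_{ij}-S_{ij}\chi_j^T .$$

Substituting this and the corresponding formula for $\mathbb E[z_if_j^T]$ turns (5.12) into (5.13). For $i=j$, (5.12) is (3.4). ∎

The last lemma compares a stretch of training with one gradient step for $\bar E$.

**Lemma 5.6** *Assume* (A2) *and the bounded-derivative case of* (A1). *Given $b,\delta>0$, there are $\beta\ge1$ and $h_0>0$, independent of $\alpha$ and $\eta$, with the following property. Suppose that $\alpha>\beta$, $n=\lceil\beta p\rceil$ and $h=\eta n/p\le h_0$. Then w.o.p. every map $B$ formed by $n$ consecutive steps, with at most one sample skipped, satisfies*

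$$\|B(W)-W+h\nabla\bar E(W)\|+\|B'(W)-I+h\nabla^2\bar E(W)\|\le\delta h,\qquad\|W\|\le b .$$

*A shorter stretch moves such a $W$ by at most $\delta$ and has Jacobian of norm at most $2$.*

*Proof.* In this proof, $C$ does not depend on $\alpha,\eta,\beta$ or the auxiliary parameters. Write $\operatorname{av}$ for the average over a window, and fix a small $\delta_1>0$. Let $\bar y$ denote the projection of $y$ onto the ball of radius $a\ge1$. Choose $a$ so that $\mathbb E(\|y\|^2-\|\bar y\|^2)\le\delta_1$ whenever $y=\Phi_tY$ and $\|Y\|\le1$.

For large $\beta$, (F1) gives $\|\operatorname{av}\Phi_t^T\Phi_t-I\|\le\delta_1$. Consider the three functions

$$\|\bar y\|^2,\qquad\nabla\ell(x,O)\cdot\bar y,\qquad\bar y^T\nabla^2\ell(x,O)\bar y,$$

evaluated at $(x,y,O)=(\Phi_tW,\Phi_tY,O^t)$. They are bounded and Lipschitz in $(x,y)$. Their averages and expectations are therefore Lipschitz in $(W,Y)$, uniformly in $p$.

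A net of fixed mesh in $\{\|W\|\le b,\|Y\|\le1\}$ has $e^{O(p)}$ points. For large $\beta$, Hoeffding's inequality and a union bound thus show that w.o.p. all three averages are within $\delta_1$ of their expectations, uniformly in $W$, $Y$ and the window. In particular, $\operatorname{av}(\|y\|^2-\|\bar y\|^2)\le3\delta_1$, so removing the projection costs $O(\delta_1)$.

Consequently, whenever $\operatorname{av}\|x^t-\Phi_tW\|^2\le Ch^2$,

$$\begin{aligned}\operatorname{av}\Phi_t^T\nabla\ell(x^t,O^t)&=\nabla E_g(W)+O(\delta_1+a^2h),\\ \operatorname{av}\Phi_t^T\nabla^2\ell(x^t,O^t)\Phi_t&=\nabla^2E_g(W)+O(\delta_1+a^2h).\end{aligned} \tag{5.14}$$

Skipping a sample changes these averages by $O(1/\beta)$, which we may absorb into $O(\delta_1)$.

Now start the window at $W$. Lemma 5.1(a) gives $\eta\|T^\gamma\|\le Ch$. Since $x^t=\gamma^{t-1}\Phi_tW+(T^\gamma u)_t$, the condition for (5.14) holds. For a unit vector $Y$, (5.4) shows in the same way that $y_t=\Phi_t\Pi(t-1,0)Y$ satisfies $\operatorname{av}\|y_t-\Phi_tY\|^2\le Ch^2$. Finally,

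$$\begin{aligned}B(W)&=\gamma^nW-h\operatorname{av}\gamma^{n-t}\Phi_t^T\nabla\ell(x^t,O^t),\\ B'(W)Y&=\gamma^nY-h\operatorname{av}\gamma^{n-t}\Phi_t^T\nabla^2\ell(x^t,O^t)y_t .\end{aligned}$$

Replacing $\gamma^n$ by $1-\lambda h$, $\gamma^{n-t}$ by $1$ and $y_t$ by $\Phi_tY$ costs $O(h^2)$. The first claim follows from (5.14), by choosing $\delta_1$ and then $h_0$ small. For a shorter stretch, the same formulas bound both the displacement and the distance of the Jacobian from $I$ by $Ch$. ∎

**Proof of Theorem 3.1** A cyclic shift preserves the law of the data. Apply the last part of (A3) to all $J$ shifts. It follows that the joint law of the data and the cycle is invariant under cyclic shifts, up to events of probability $O(p^{-N})$ for every $N$. Hence, up to negligible errors, the expectations of $m^t$, $Q^t$, $w_0^t$ and $\eta\rho(t-1,t)$ do not depend on $t$.

These expectations are bounded. Pass to a subsequence along which they converge to $m,Q,w,\chi$, and put $\Sigma=Q-mm^T$. By Lemma 5.4, the quantities themselves converge in probability. This gives $\Sigma\succeq0$ and (3.6). It also gives (3.7), because $E_g$ is a continuous function of $(m,Q,w)$. It remains to verify the equations.

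*Equation* (3.2). Put $z^j=V^{j-1}\xi^j$ and $\omega^j=\tilde V^{j-1}\xi^j$. Given the other samples, $\omega^j-\tilde m^{j-1}\tau^j$ is a centered Gaussian vector independent of $(\tau^j,O^j)$. By Lemma 5.4, its covariance tends to $\Sigma$. Also $\eta\tilde\Gamma_{jj}\to\operatorname{diag}(\chi,0)$ in probability, by (F2).

By (5.8) and (5.10), the vectors $z^1$ and $u^1$ have bounded fourth moments. Along a further subsequence, $(\tau^1,O^1,\omega^1,z^1)$ therefore converges in law to some $(\tau,O,\omega,z)$. The case $i=j=1$ of (5.10) becomes (3.2).

*Equations* (3.3) *and* (3.4). With $f^1=\nabla_z\ell(x^1,O^1)$, one step of (2.2) on the cycle gives

$$m^1=\gamma m^0-\frac\eta pf^1(\tau^1)^T,\qquad w_0^1=\gamma w_0^0-\frac\eta p\nabla_{w_0}\ell(x^1,O^1),$$

$$Q^1=\gamma^2Q^0-\frac{\gamma\eta}p\big(f^1(z^1)^T+z^1(f^1)^T\big)+\frac{\eta^2\|\xi^1\|^2}{p^2}f^1(f^1)^T .$$

Take expectations, use the shift invariance, and multiply by $p/\eta$. The moment bounds allow passage to the limit, which gives (3.3) and (3.4).

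*Equation* (3.5). By (5.7), Lemma 5.4 and (F2),

$$(I+\hat\Gamma_{jj}D_j)\,\Psi_jR(j-1,s)\Psi_j^T=\Psi_j\hat R(j-1,s)\Psi_j^T=\operatorname{diag}(\rho(j-1,s),0)+\tilde O(p^{-1/2}).$$

The inverse of $I+\hat\Gamma_{jj}D_j$ is bounded, again by (5.7). So the matrix $A_j=[D_j(I+\hat\Gamma_{jj}D_j)^{-1}]_q$ is bounded. Applying $\langle\cdot\rangle$ to (5.5) and using (5.3), we obtain

$$\rho(j,s)=\Big(\gamma I-\frac{A_j}p\Big)\rho(j-1,s)+\mathbf 1_{j\equiv s}I+\tilde O(p^{-3/2}). \tag{5.15}$$

Since $\eta\hat\Gamma_{jj}\to\operatorname{diag}(\chi,0)$, the matrix $I+\chi F$ has a bounded inverse almost surely. Block triangularity then shows that

$$\mathbb EA_1\to\eta\,\mathbb E[F(I+\chi F)^{-1}]=\eta(H-\lambda I).$$

By shift invariance, $\mathbb EA_j$ equals $\mathbb EA_1$ up to a negligible error.

Put $\bar\rho_j=\mathbb E\rho(j,0)$. By the variance bound of Lemma 5.4,

$$\mathbb E[A_j\rho(j-1,0)]=(\mathbb EA_1)\bar\rho_{j-1}+\tilde O(p^{-1/2}).$$

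Take expectations in (5.15), and iterate for $j=1,\dots,J-1$. Use the step $j=J$ separately, together with periodicity. The results are

$$\bar\rho_{J-1}=e^{-\alpha\eta H}\bar\rho_0+o(1),\qquad\bar\rho_0=\bar\rho_{J-1}+I+o(1).$$

Since $\eta\bar\rho_{J-1}\to\chi$, we conclude that

$$\chi=e^{-\alpha\eta H}(\chi+\eta I). \tag{5.16}$$

Thus $(e^{\alpha\eta H}-I)\chi=\eta I$, which is (3.5). ∎

**Proof of Theorem 3.2** W.o.p. $\max_j\|\Psi_j\|^2\le1+o(1)$. Since $\eta L<2$, every step of every run is then a $\gamma$-Lipschitz map for large $p$. So the limit cycle is unique, and (A3) follows with the help of Lemma 5.1(c).

Let $M=\tilde\Pi(j-1,j-1-J)$. Then $\|M\|<1$ and $\gamma\tilde R(j-1,j)=M(I-M)^{-1}$. The symmetric part of this operator is at least $-I/2$, and $\langle\cdot\rangle$ preserves that inequality. Hence the solutions constructed in Theorem 3.1 satisfy $\chi+\chi^T+\eta I\succeq0$. It remains to prove that $(m,\Sigma)$ is unique in this class.

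Fix such a solution and a value of $O$. For two values of $z$, write $dz,df,d\omega$ for the differences of $z$, $f$ and $z+\chi f$. Convexity gives $df\cdot dz\ge\|df\|^2/L$, and so

$$df\cdot d\omega\ge(1/L-\eta/2)\|df\|^2 .$$

It follows that $\|df\|+\|dz\|\le C\|d\omega\|$. The map $z\mapsto z+\chi f$ is therefore bi-Lipschitz with open and closed range, and hence a diffeomorphism. The same inequality gives $H+H^T\succeq2\lambda I$.

Now take two solutions in the class. Define

$$k_i(t)=e^{-\alpha\eta tH_i}(\chi_i+\eta I),\qquad \mathcal T_{ij}(S)=\alpha\int_0^1k_i(t)\,S\,k_j(t)^T\,dt .$$

By (3.5), $k_i(1)=\chi_i$. Integrating the derivative of $k_iSk_j^T$ gives

$$H_i\mathcal T_{ij}(S)+\mathcal T_{ij}(S)H_j^T=\eta S+\chi_iS+S\chi_j^T .$$

The map $X\mapsto H_iX+XH_i^T$ is injective, so Lemma 5.5 implies $\Sigma_{ii}=\mathcal T_{ii}(S_{ii})$.

The possible cross-covariances $\Sigma_{12}$ of $\zeta_1$ and $\zeta_2$ form a nonempty compact convex set. For each of them, the block matrix $(S_{ij})$ is positive semidefinite, and hence so is $(\mathcal T_{ij}(S_{ij}))$. Thus $\Sigma_{12}\mapsto\mathcal T_{12}(S_{12})$ maps this set continuously into itself. By Brouwer's theorem it has a fixed point.

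For the corresponding coupling, (5.13) and hence (5.12) hold for all $i,j$. Adding their traces with signs $(-1)^{i+j}$ gives

$$2\lambda\,\mathbb E\|\omega_1-\omega_2\|^2=\mathbb E\big[\eta\|f_1-f_2\|^2-2(f_1-f_2)\cdot(z_1-z_2)\big]\le0 .$$

So $\omega_1=\omega_2$ almost surely, and the two solutions have the same $m$ and $\Sigma$. All subsequential limits in (3.6) therefore agree. ∎

**Proof of Theorem 3.3** Here the constants $C,c$ do not depend on $\alpha$ or $\eta$. Put $\varepsilon=\eta+\alpha^{-1}$.

The coordinates $\xi_i$ with $i>k$ are centered and independent of $(\tau,O)$. Hence the gradient flow from $W^0$ is the same for all $p>k$. For the same reason, $\nabla^2\bar E(W^\circ)$ is the direct sum of a fixed block in the variables $(m,w)$ and $p-k$ copies of $H^\circ$. It is therefore positive definite uniformly in $p$. By (A1), the second and third derivatives of $\bar E$ are also bounded uniformly in $p$.

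*Step 1: local uniqueness.* Work within a small distance $\varepsilon_0$ of $(m^\circ,0,w^\circ,0)$. There (3.2) determines $z$ as a function of $(\omega,w,\chi)$ with three bounded derivatives, uniformly in $O$.

The expectation of a function with bounded second derivatives under a centered Gaussian law is Lipschitz in the covariance. It follows that $H$, $S=\mathbb E[ff^T]$ and

$$\mathcal N=\big(\lambda m+\mathbb E[f\tau^T],\ \lambda w+\mathbb E[\nabla_{w_0}\ell]\big)$$

are Lipschitz in $(m,\Sigma,w,\chi)$, as is the derivative of $\mathcal N$ in $(m,w)$. At the center, $\mathcal N=0$ and that derivative is the fixed Hessian block. For small $\varepsilon_0$, the map $\mathcal N$ is thus strongly monotone in $(m,w)$, and $H+H^T\succeq2cI$.

For a solution in this neighborhood, $\chi=\eta\sum_{i\ge1}e^{-i\alpha\eta H}$, so $\|\chi\|\le C/\alpha$. Equation (5.13) and the strong monotonicity then give

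$$\|\Sigma\|+\|m-m^\circ\|+\|w-w^\circ\|\le C\varepsilon. \tag{5.17}$$

Let $d$ be the distance between two such solutions. Since $\sum_{i\ge1}ie^{-ix}\le x^{-2}$,

$$\|\chi_1-\chi_2\|\le\alpha\eta^2\sum_{i\ge1}ie^{-ci\alpha\eta}\|H_1-H_2\|\le\frac C\alpha\|H_1-H_2\|. \tag{5.18}$$

This is at most $C\varepsilon d$. Subtracting the two equations (5.13) and using (5.17) gives $\|\Sigma_1-\Sigma_2\|\le C\varepsilon d$. Strong monotonicity gives the same bound for the difference in $(m,w)$. Thus $d\le C\varepsilon d$, and $d=0$ when $\varepsilon$ is small.

*Step 2: stability.* Choose $r_0>0$, small compared with $\varepsilon_0$, so that $\nabla^2\bar E\succeq2cI$ on the ball $\mathcal B$ of radius $r_0$ about $W^\circ$. The gradient flow comes within $r_0/4$ of $W^\circ$ in a fixed time. Apply Lemma 5.6 with a ball containing a neighborhood of the flow and of $\mathcal B$, and with $\delta$ small. This is possible for all large $\alpha$ and small $\eta$.

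Successive maps $B$ form an Euler scheme for the flow, with error $O(\delta+h)$ per unit time. By Gronwall's inequality, every run in (A3) comes within $r_0/2$ of $W^\circ$ after $O(p/\eta)$ steps.

On $\mathcal B$, each $B$ is $(1-ch)$-Lipschitz, and $\|B(W^\circ)-W^\circ\|\le\delta h\le chr_0/2$. So $B$ preserves the ball of radius $r_0/2$. By the last part of Lemma 5.6, the runs stay in $\mathcal B$ at all later steps, and there

$$\|\Pi(t,s)\|\le4e^{-c\eta(t-s)/p}. \tag{5.19}$$

Two trajectories that stay in $\mathcal B$ and receive the same samples approach each other at this rate. Applying this to $W^t$ and $W^{t+J}$ gives the first bound in (3.1). Applying it to run $0$ and the shifted run gives the last part of (A3). The Jacobian bound follows from (5.19), with Lemma 5.1(b) covering the boundedly many initial epochs. This proves (i), with $K$ depending on $\alpha$ and $\eta$.

Summing (5.19) over epochs gives $\eta\|R(j-1,j)\|\le C/\alpha$. The cycle also lies in $\mathcal B$. Hence every solution constructed in Theorem 3.1 lies in the neighborhood of Step 1, which proves (ii).

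*Step 3: the expansion.* By (5.17), $H=H^\circ+O(\varepsilon)$ and $S=S^\circ+O(\varepsilon)$. The estimate (5.18) then gives

$$\eta I+\chi+\chi^T=\eta\coth(\alpha\eta H^\circ/2)+O(\varepsilon^2).$$

Expand the limits (3.7) in $\zeta$, with a fourth-order remainder. The odd moments vanish, and $W^\circ$ is stationary. Therefore

$$\lim_{p\to\infty}\bar E(W^\infty)-\bar E(W^\circ)=\tfrac12\operatorname{tr}(H^\circ\Sigma)+O(\varepsilon^2)=\tfrac12\operatorname{tr}(H\Sigma)+O(\varepsilon^2).$$

The trace of (5.13) reads $2\operatorname{tr}(H\Sigma)=\operatorname{tr}[(\eta I+\chi+\chi^T)S]$. Combining these formulas proves (3.8). ∎

## References

[1] Shao, H., Wu, W. and Liu, L., Convergence of online gradient method with penalty for BP neural networks, *Commun. Math. Res.*, **26**(2010), 67–75.

[2] Mangasarian, O. L. and Solodov, M. V., Backpropagation convergence via deterministic nonmonotone perturbed minimization, *Adv. Neural Inf. Process. Syst.*, **6**(1993).

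[3] Luo, Z., On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks, *Neural Comput.*, **3**(1991), 226–245.

[4] El Karoui, N., On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators, *Probab. Theory Related Fields*, **170**(2018), 95–175.

[5] Donoho, D. and Montanari, A., High dimensional robust M-estimation: asymptotic variance via approximate message passing, *Probab. Theory Related Fields*, **166**(2016), 935–969.

[6] Sur, P. and Candès, E. J., A modern maximum-likelihood theory for high-dimensional logistic regression, *Proc. Natl. Acad. Sci. USA*, **116**(2019), 14516–14525.

[7] Saad, D. and Solla, S. A., On-line learning in soft committee machines, *Phys. Rev. E*, **52**(1995), 4225–4243.

[8] Goldt, S., Advani, M., Saxe, A., Krzakala, F. and Zdeborová, L., Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup, *Adv. Neural Inf. Process. Syst.*, **32**(2019).

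[9] Sollich, P. and Barber, D., Online learning from finite training sets and robustness to input bias, *Neural Comput.*, **10**(1998), 2201–2217.

[10] Paquette, C., Lee, K., Pedregosa, F. and Paquette, E., SGD in the large: average-case analysis, asymptotics, and stepsize criticality, *Proc. Conf. Learning Theory*, 2021.

[11] De Sa, C., Ahle, T. D., Bulatov, Y. and Ré, C., Stochastic optimization under power-law spectra: tight bounds and shuffling analysis, arXiv:2609.36271, 2026.

[12] Coolen, A. C. C. and Saad, D., Dynamics of learning with restricted training sets, *Phys. Rev. E*, **62**(2000), 5444–5487.

[13] Mignacco, F., Krzakala, F., Urbani, P. and Zdeborová, L., Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification, *Adv. Neural Inf. Process. Syst.*, **33**(2020).

[14] Celentano, M., Cheng, C. and Montanari, A., The high-dimensional asymptotics of first order methods with random data, arXiv:2112.07572, 2021.

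[15] Gerbelot, C., Troiani, E., Mignacco, F., Krzakala, F. and Zdeborová, L., Rigorous dynamical mean-field theory for stochastic gradient descent methods, *SIAM J. Math. Data Sci.*, **6**(2024), 400–427.

[16] Bercovici, H. and Voiculescu, D., Lévy–Hinčin type theorems for multiplicative and additive free convolution, *Pacific J. Math.*, **153**(1992), 217–248.

[17] Murata, N., Yoshizawa, S. and Amari, S., Network information criterion: determining the number of hidden units for an artificial neural network model, *IEEE Trans. Neural Networks*, **5**(1994), 865–872.

[18] Ankirchner, S. and Perko, S., Towards diffusion approximations for stochastic gradient descent without replacement, preprint, 2022.

[19] Vershynin, R., High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[20] Boucheron, S., Lugosi, G. and Massart, P., Concentration Inequalities, Oxford University Press, Oxford, 2013.
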